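# Fair Wrapping without the Sensitive Attribute: An Exact Minimax Theorem for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-tree corrects a black-box classifier by rescaling its logit with a decision tree. Its known fairness guarantees use one subtree per group, and hence the sensitive attribute at prediction time. Lagrangian methods avoid the attribute but return a random mixture of trees. We prove that the mixture can be replaced by one small tree at no loss. For any distribution, any family of splits and any $K$ statistics, a mixture of depth-$d$ trees has *exactly* the statistics of a single tree with $O(2^dK\log K)$ leaves, at most $K$ of which are randomized. For trees with $s$ leaves the bound is $O(s^2K\log K)$. Both bounds are optimal up to factors polylogarithmic in $K$. For $\alpha$-trees, the remaining randomness can be removed. This gives a minimax theorem with no error term, and single trees that attain the Lagrangian bound for conditional value-at-risk, equality of opportunity and statistical parity. With a weak learner of edge $\gamma$, one attribute-blind wrapper has small loss on all $K$ groups, and its size grows as $K\log K$ instead of $K^{O(1/\gamma^2)}$.

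## 1 Introduction

A fairness correction attached to a deployed model has to be inspected by people. It often also has to run without knowing the group of the individual it scores. Soen et al. (2022) meet the first need with $\alpha$-trees, whose leaves sharpen, dampen or reverse a black-box posterior. Their guarantees come from splitting on the sensitive attribute at the root and boosting a separate subtree for each group. When the attribute is unavailable, they suggest predicting it with a proxy tree. That suggestion has no guarantee, and a proxy may carry no information at all.

The standard alternative is to reweight the groups, fit a model, and repeat. Minimax duality then certifies a *random mixture* of the fitted models. No single one of them need be fair, because small trees do not form a convex class. Overlaying $m$ trees with $s$ leaves does give one tree, but it can have $s^m$ leaves.

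We would like a correction that is one tree **(explainability)** and uses only permitted tests **(blindness)**. It should lose nothing against the mixture **(exactness)**, handle overlapping groups and several criteria together **(flexibility)**, and stay small **(complexity)**.

**Our contribution** is to show that these requirements are compatible, and to determine their price up to logarithmic factors. Let $L_1,\dots,L_K$ be the log-losses on $K$ arbitrary distributions, and let $|\Upsilon|$ count the leaves of a tree. For every black-box and every family of tests, we prove
$$
\inf_{|\Upsilon|\le C\,2^dK\log K}\ \max_k L_k(\Upsilon)\ \le\ \sup_{\lambda\in\Delta_K}\ \inf_{\mathrm{depth}(\Upsilon)\le d}\ \sum_k\lambda_kL_k(\Upsilon),
$$
where $C$ is an absolute constant and $\Delta_K$ is the simplex. So if each reweighting of the groups has its own good tree, then one tree is good for all groups. That tree is only $O(\log K)$ times larger than the attribute-aware architecture, which has $2^dK$ leaves. The table summarizes the bounds on the number of leaves.

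| Starting point | Overlaying or pooling | This paper | Lower bound |
|---|---|---|---|
| trees of depth $d$ | $2^{d(K+1)}$ | $O(2^dK\log K)$ | $\Omega(2^dK/\log^2K)$ |
| trees with $s$ leaves | $s^{K+1}$ | $O(s^2K\log K)$ | $\Omega(s^2K/\log^3K)$, and $\Omega(s^2K)$ if $K\le s$ |
| weak learner (fixed edge $\gamma$ and target loss) | $K^{O(1/\gamma^2)}$ | $O(K\log K)$ | $\Omega(K^{1-\gamma}/\log K)$ |

The underlying result, Theorem 1, holds for decision trees of any kind. Proofs are in the Supplementary Material.

## 2 Related Work

Earlier ways of meeting several group constraints with one predictor fall into three families.

(I) *Reductions* to weighted learning (Agarwal et al., 2018; Cotter et al., 2019b; Diana et al., 2021) are flexible and need no attribute at prediction time. They output mixtures, whose support can be cut to $K+1$ models.

(II) *Derandomization* fixes the coins of a mixture. This can be done by hashing the input (Cotter et al., 2019a; Larsen et al., 2024) or by drawing one seed per cell of a fine partition (Noarov and Roth, 2026; Okoroafor, 2026). These results are the closest to ours. They are approximate, and they do not return a tree over the given tests. Exact purification goes back to Dvoretzky et al. (1951) and underlies strong duality in constrained learning (Chamon et al., 2023; Rahimi et al., 2026). It needs atomless distributions and splices predictors along arbitrary measurable sets, so it does not bound the size of a tree.

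(III) *Tree-specific* methods find optimal fair trees by integer or dynamic programming (Jo et al., 2022; van der Linden et al., 2023), carrying the constraints through the search. Vidal et al. (2020) convert an ensemble to a pointwise equal tree, and show that its depth can be the sum of all the depths. We ask for equality of $K$ statistics instead, which is exponentially cheaper.

For boosting, the best blind guarantee we know of pools the groups and asks for loss $\varepsilon/K$. The bounds of Kearns and Mansour (1999) then give $(K/\varepsilon)^{O(1/\gamma^2)}$ leaves.

We borrow several ideas. Our rounding step is the linear-dependence argument behind the Shapley–Folkman lemma (Starr, 1969) and the theorem of Beck and Fiala (1981). Alon and Graur (2021) alternate that step with bisection to split an interval approximately. Lemma B extends an argument of Stromquist and Woodall (1985). To our knowledge, the exact merging of trees with near-linear overhead in $K$, its minimax consequences and the matching lower bounds are new.

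## 3 Setting and Motivating Example

A black-box $\eta_u:\mathcal X\to(0,1)$ has logit $z=\ln(\eta_u/(1-\eta_u))$. Let $\mathcal H$ be any set of measurable binary tests on $\mathcal X$. An **$\alpha$-tree** $\Upsilon$ is a finite decision tree with tests in $\mathcal H$ and real leaves. With $\sigma(t)=1/(1+e^{-t})$, the wrapped posterior of Soen et al. is
$$\eta_\Upsilon(x)=\sigma\big(\Upsilon(x)z(x)\big).$$

Groups are arbitrary distributions $D_1,\dots,D_K$ on $\mathcal X\times\{-1,1\}$, with $K\ge2$. They may overlap and may disagree on labels. The risk of group $k$ is
$$L_k(\Upsilon)=\mathbb E_{D_k}\ln\big(1+e^{-Y\Upsilon(X)z(X)}\big).$$
In expectations without a subscript, $X$ follows a fixed distribution that dominates the group marginals, such as their average. All distributions may be empirical.

**Definition 1.** A **statistic** is a map $\Phi(\Upsilon)=\mathbb E\,\phi(X,\Upsilon(X))$, where $\phi(\cdot,a)$ is integrable for every $a$. It is **$\alpha$-convex** if each $\phi(x,\cdot)$ is convex. It is **$\eta$-convex** (**$\eta$-affine**) if $\phi(x,a)=\psi(x,\sigma(az(x)))$ with each $\psi(x,\cdot)$ convex (affine).

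Group risks and the divergence $\mathrm{KL}(\eta_u,\eta_\Upsilon)$ are both $\alpha$-convex and $\eta$-convex. The mean posterior of a group, or of its positive examples, is $\eta$-affine. Rates of thresholded decisions are statistics of neither convex kind.

We write $\boldsymbol\Phi$ for a vector of $K$ statistics and $\boldsymbol\phi$ for its integrand. A **mixture** consists of trees $\Upsilon_1,\dots,\Upsilon_m$ and a probability vector $w$. Its statistics are $\sum_jw_j\boldsymbol\Phi(\Upsilon_j)$.

**Definition 2.** Let $\mathcal T$ be a family of trees of maximal depth $d$. Let $s_\ell$ be the largest number of leaves in a subtree rooted at depth $\ell$. The **width** of $\mathcal T$ is $W=s_0+\dots+s_d$.

Since $s_\ell\le2^{d-\ell}$, we have $W<2^{d+1}$. If the trees have at most $s$ leaves, then $s_\ell\le s-\ell$, so $W\le s(s+1)/2$.

As an example, suppose that $K$ groups of applicants all have features uniform on $\{-1,1\}^K$, and that success in group $k$ is $Y=x_k$. Let $z\equiv1$. No proxy can tell the groups apart, and a stump brings at most one risk below $\ln2$. The uniform mixture of the stumps $x\mapsto2x_k/K$ brings every risk down to at most $\ln2-1/(2K^2)$. Overlaying these stumps takes $2^K$ leaves.

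If the tests offered independent coins, we could toss them to select a stump, and $2K$ leaves would suffice. In general there are no such coins. A test may be constant on one group, very biased on another, and correlated with the label on a third. Our construction works without them.

## 4 Merging Alpha-Trees

The algorithm grows a skeleton tree whose leaves we call *cells*. Each cell $v$ holds a probability vector $w_v$ on the $m$ input trees. For each $j$, it also holds a pointer $\pi_j(v)$ to a node of $\Upsilon_j$ that every $x\in v$ visits.

The *excess* of $v$ is $|\mathrm{supp}\,w_v|-1$. A cell is *mixed* if its excess is positive and *pure* otherwise. The *value* of the skeleton is
$$\sum_v\sum_jw_{v,j}\,\mathbb E\big[\mathbf 1_{X\in v}\,\boldsymbol\phi(X,\Upsilon_j(X))\big]\in\mathbb R^K.\tag{1}$$

A subroutine Reduce changes the weights until the total excess is at most $K$. It preserves (1) and enlarges no support (Lemma A). We call tree $j$ *$\ell$-pending* at $v$ if $w_{v,j}>0$ and $\pi_j(v)$ is an internal node of depth $\ell$.

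> **Algorithm 1: Merge**
>
> **Input** a mixture $(w_j,\Upsilon_j)_{j\le m}$ of maximal depth $d$, and statistics $\boldsymbol\Phi$.
>
> Step 1: create one cell with weights $w$ and all pointers at the roots; Reduce.
>
> Step 2: **for** $\ell=0,\dots,d-1$, **for** $k=m,m-1,\dots,1$ **do**
>
> - Step 2.1: in each mixed cell $v$ with exactly $k$ trees that are $\ell$-pending, pick one such tree $j$ and split $v$ with the test at $\pi_j(v)$. Both children inherit the weights and pointers, except that pointer $j$ moves to the matching child.
> - Step 2.2: Reduce.
>
> Step 3: in a pure cell supported on $j$, graft the subtree of $\Upsilon_j$ rooted at $\pi_j(v)$. Turn a mixed cell into a *randomized leaf*, which outputs the value at $\pi_j(v)$ with probability $w_{v,j}$.

Reduce lets the error made by rounding one cell be cancelled in the others, which is why no coin is needed. The order of the loops controls the size. A cell with many pending trees uses up much of the excess, so there are few such cells. All trees advance one level at a time, so later grafts are smaller.

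**Theorem 1.** *Consider any $K$ statistics and any mixture of $m$ trees of width $W$, and let $\mu=\min(m,K+1)$. Merge returns a tree with at most $KW(3+\log_2\mu)$ leaves, at most $K$ of which are randomized. It uses only tests that occur in the mixture, and its statistics equal those of the mixture.*

The theorem does not use the fact that leaves are real numbers. They could be class labels, or choices among several black-boxes. For instance, a randomized classification forest has the same group-wise confusion matrices as one small tree, however many trees the forest contains.

## 5 Formal Properties

From now on, let $N(K,W)=3KW\big(3+\log_2(K+1)\big)$.

**Can the randomized leaves be removed? Yes.** By *thresholds* on a real feature $Z$ we mean the tests $Z<\theta$ and $Z\le\theta$.

**Theorem 2.** *In the setting of Theorem 1, let $\mathbf u$ be the statistics of the mixture. In each of the following cases there is a deterministic $\alpha$-tree $\Upsilon$ with at most $3KW(3+\log_2\mu)\le N(K,W)$ leaves and $\boldsymbol\Phi(\Upsilon)\le\mathbf u$ coordinatewise.*

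*(a) The statistics are $\alpha$-convex. No new tests are used.*

*(b) The statistics are $\eta$-convex and thresholds on $z$ are allowed. Equality holds for every $\eta$-affine statistic.*

*(c) The statistics are arbitrary and thresholds are allowed on a real feature with an atomless law. Equality holds for all statistics.*

We call $\boldsymbol\Phi$ **admissible** in any of these three cases. Cases (a) and (b) assume nothing about the distribution. Case (b) uses the twist-properness that motivated $\alpha$-trees: where $z$ is constant, any average of wrapped posteriors is again a wrapped posterior. Some assumption is needed in (c), since a thresholded decision on a one-point domain has rate $0$ or $1$.

**Do trees obey a minimax theorem? Yes, with no error term.**

**Theorem 3.** *Let $\boldsymbol\Phi$ be admissible, let $\mathcal T$ have width $W$, and let $\Lambda\subset\mathbb R_+^K$ be nonempty, compact and convex. Then*
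$$\inf_{|\Upsilon|\le N(K,W)}\ \max_{\lambda\in\Lambda}\ \langle\lambda,\boldsymbol\Phi(\Upsilon)\rangle\ \le\ \sup_{\lambda\in\Lambda}\ \inf_{\Upsilon\in\mathcal T}\ \langle\lambda,\boldsymbol\Phi(\Upsilon)\rangle.$$

**Can the tree be found efficiently? Yes, given an unconstrained learner.** We count real operations, tests and evaluations of $\boldsymbol\phi$ at unit cost.

**Theorem 4.** *Consider a sample of $n$ points, in case (a) or (b). Suppose that $|\Phi_k|\le C$ on a family $\mathcal T$ of width $W$. Suppose also that a learner, given $\lambda\in\Delta_K$, returns $\Upsilon\in\mathcal T$ with $\langle\lambda,\boldsymbol\Phi(\Upsilon)\rangle\le\tau$. Then $t=\lceil2C^2\varepsilon^{-2}\ln K\rceil$ calls and $\mathrm{poly}(n,K,W,t)$ operations produce a deterministic $\alpha$-tree with $\max_k\Phi_k\le\tau+\varepsilon$. It has at most $N(K,W)+K\lceil\log_2n\rceil$ leaves.*

The size does not depend on $\varepsilon$. The merging uses only sample averages, so it needs no estimate of the Bayes posterior or of the sensitive attribute.

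**Does boosting survive the loss of the attribute? Yes, at a logarithmic cost.** Let $Y'=Y\,\mathrm{sign}\,z(X)$.

**Assumption 1.** We have $0<b\le|z|\le B$, and there is $\gamma\in(0,1)$ with the following property. Take any distribution $\sum_k\lambda_kD_k$ with $\lambda\in\Delta_K$, and any conjunction $v$ of test outcomes on which both values of $Y'$ have positive probability. Then some $h\in\mathcal H$ satisfies
$$\big|\Pr[h=1\mid v,Y'=1]-\Pr[h=1\mid v,Y'=-1]\big|\ge\gamma.$$

This is the weak hypothesis assumption of Kearns and Mansour for the label $Y'$. When $|z|\equiv B$, the displayed condition is the one used by Soen et al.

**Theorem 5.** *Under Assumption 1, for every $0<\varepsilon\le1/2$ there is an $\alpha$-tree over $\mathcal H$ with $\max_kL_k\le\varepsilon$ and*
$$O(K\log K)\cdot\left(\frac{2B\ln(4/\varepsilon)}{b\,\varepsilon}\right)^{2\ln2/\gamma^2}$$
*leaves. Conversely, for every $K$ and $\gamma$, some instance satisfies Assumption 1 with $z\equiv1$ and needs $\Omega(K^{1-\gamma}/\log K)$ leaves to reach $\max_kL_k\le1/2$.*

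**Are the size bounds tight? Yes, up to logarithms of $K$.** Call $G_k=\ln2-L_k$ the *gain* of group $k$.

**Theorem 6.** *In each case below there are $K$ groups, a finite $\mathcal H$, a constant black-box, and a mixture with gain at least $g$ on every group. Any tree with gain at least $g/2$ on every group, even with randomized leaves, needs the stated number of leaves.*

*(i) For $K\ge2$ and $d\ge3$: the mixture has depth $d$, $g=\Omega(1/\log K)$, and $\Omega(2^dK/\log^2K)$ leaves are needed.*

*(ii) For $K\ge2$ and $s\ge4$: the mixture's trees have at most $s$ leaves, $g=\Omega(1/\log^3K)$, and $\Omega(s^2K/\log^3K)$ leaves are needed.*

*(iii) For $4\le K\le s$: the mixture has four trees with at most $s$ leaves, $g=\Omega(1)$, and $\Omega(s^2K)$ leaves are needed.*

Part (iii) matches Theorem 1 up to a constant, since there $\mu=4$. In all three cases the right side of Theorem 3, for the group risks and $\Lambda=\Delta_K$, is at most $\ln2-g$. The lower bounds therefore apply to the minimax theorem too.

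## 6 Fairness and Societal Considerations

**Guarantees on CVaR.** Let group $k$ have probability $p_k$. We use the coherent form of conditional value-at-risk (Williamson and Menon, 2019):
$$\mathrm{CVaR}_\beta=\max\Big\{\sum_k\lambda_kL_k:\ \lambda\in\Delta_K,\ \lambda_k\le p_k/(1-\beta)\Big\}.$$
Theorem 3 applies with this set of weights. For every $\beta$, single trees with $O(2^dK\log K)$ leaves match the CVaR of any mixture of depth-$d$ trees. Theorem 5 makes the CVaR at most $\varepsilon$ for all $\beta$ at once.

**Guarantees on EOO and statistical parity.** Let $\boldsymbol\rho$ list the mean posteriors of the groups, and of their positive and negative examples. Equality of opportunity (EOO), statistical parity and equalized odds are linear constraints on $\boldsymbol\rho$, whatever the tolerances.

**Theorem 7.** *Let $\boldsymbol\rho$ consist of $K$ $\eta$-affine statistics, let $L$ be $\eta$-convex, and allow thresholds on $z$. Let $\mathcal T$ have width $W$, with $(L,\boldsymbol\rho)(\mathcal T)$ compact. Suppose that some mixture from $\mathcal T$ satisfies a linear system $M\boldsymbol\rho\le\mathbf c$. Then a deterministic $\alpha$-tree $\Upsilon$ with at most $N(K+1,W)$ leaves satisfies the system exactly, and*
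$$L(\Upsilon)\ \le\ \sup_{\lambda\ge0}\ \min_{\Upsilon'\in\mathcal T}\ \big\{L(\Upsilon')+\langle\lambda,M\boldsymbol\rho(\Upsilon')-\mathbf c\rangle\big\}.$$
*If $z(X)$ is atomless, the same holds for arbitrary statistics, including the thresholded form of EOO.*

The right side is at most the loss of every fair tree in $\mathcal T$ and of every fair mixture. Theorem 2 preserves $\boldsymbol\rho$ itself, so merging also preserves nonlinear criteria such as predictive parity. A KL budget to the black-box costs one more statistic.

**Explainability.** The same method distills an *averaged* forest $\bar\alpha=\sum_jw_j\Upsilon_j$. Suppose that its trees have depth $d$ and leaves in $[-A,A]$, and that $|z|\le B$. Following Maurey's sampling argument, average $r$ trees drawn independently from $w$. The result is a tree of depth at most $rd$, with pointwise mean $\bar\alpha$ and variance at most $A^2/r$. The loss has second derivative at most $B^2/4$ in $\alpha$. Theorem 2(a) then gives one tree with $O(2^{rd}K\log K)$ leaves and
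$$L_k\le L_k(\bar\alpha)+A^2B^2/(8r)\quad\text{for every }k.$$

**Usage of sensitive attribute.** Group membership is used only to compute the statistics during training. If $\mathcal H$ excludes the attribute, the wrapper never tests it. Its tests may still be correlated with the attribute, and the black-box may still depend on it.

## 7 Limitations and Conclusion

Trees can serve $K$ constraints at once for a cost nearly linear in $K$, with no proxy and no loss against randomization. The comparison is with mixtures over the same tests, and access to the attribute can still improve accuracy when groups disagree on labels. Exactness refers to the measure given to the algorithm, so on a sample the usual generalization error for a tree of the output size must be added. Similar individuals may be routed to different grafts, so we make no claim of individual fairness. We have not evaluated the method empirically. Whether the factor $\log K$ in Theorem 1 is necessary remains open.

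## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
- N. Alon, A. Graur. Efficient splitting of necklaces. ICALP, 2021.
- J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- L. Chamon, S. Paternain, M. Calvo-Fullana, A. Ribeiro. Constrained learning with non-convex losses. IEEE Trans. Inf. Theory, 2023.
- A. Cotter, M. Gupta, H. Narasimhan. On making stochastic classifiers deterministic. NeurIPS, 2019a.
- A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019b.
- E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth. Minimax group fairness: algorithms and experiments. AIES, 2021.
- A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist., 1951.
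- C. Hobby, J. Rice. A moment problem in $L_1$ approximation. Proc. AMS, 1965.
- N. Jo, S. Aghaei, A. Gómez, P. Vayanos. Learning optimal fair classification trees. arXiv:2201.09932, 2022.
- M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. JCSS, 1999.
- K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- H. S. Rahimi, S. Pougkakiotis, D. Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.
- M. Sion. On general minimax theorems. Pacific J. Math., 1958.
- A. Soen, I. Alabdulmohsin, S. Koyejo, Y. Mansour, N. Moorosi, R. Nock, K. Sun, L. Xie. Fair wrapping for black-box predictions. arXiv:2201.12947, 2022.
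- R. Starr. Quasi-equilibria in markets with non-convex preferences. Econometrica, 1969.
- W. Stromquist, D. Woodall. Sets on which several measures agree. J. Math. Anal. Appl., 1985.
- J. van der Linden, M. de Weerdt, E. Demirović. Necessary and sufficient conditions for optimal decision trees using dynamic programming. arXiv:2305.19706, 2023.
- T. Vidal, T. Pacheco, M. Schiffer. Born-again tree ensembles. arXiv:2003.11132, 2020.
- R. Williamson, A. Menon. Fairness risk measures. ICML, 2019.

# Supplementary Material

We use three published results.

- **Hobby–Rice (1965).** Let $f$ be an integrable $\mathbb R^K$-valued function on a bounded interval. The interval can be cut at $K$ or fewer points so that some union $E$ of the pieces satisfies $\int_Ef=\int_{E^c}f$.
- **Minimax (Sion, 1958).** Let $f$ be affine in each argument on a product of two nonempty convex Euclidean sets, one of which is compact. Then $\inf\sup f=\sup\inf f$.
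- **Exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** With $K$ experts, $t$ rounds and payoffs in $[-C,C]$, the average regret is at most $C\sqrt{2\ln K/t}$.

## I Proof of Theorem 1

**Lemma A.** *The weights of a skeleton can be changed so that the total excess is at most $K$, without changing (1) or enlarging any support.*

*Proof.* Consider perturbations $(\delta_{v,j})$ that vanish outside the supports and satisfy $\sum_j\delta_{v,j}=0$ in every cell. They form a space whose dimension is the total excess. If this exceeds $K$, some nonzero $\delta$ leaves (1) unchanged. Such a $\delta$ has a negative entry. Move along it until a positive weight first reaches zero. This lowers the total excess, and we repeat. ∎

**Statistics.** After Step 1, the value (1) equals the statistics of the mixture. Splits and Reduce preserve it. We claim that at the start of iteration $(\ell,k)$, every mixed cell has two properties:

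1. The pointer of each supported tree is a leaf or has depth at least $\ell$.
2. At most $k$ trees are $\ell$-pending.

Both hold at $(0,m)$. Step 2.1 replaces each mixed cell with $k$ pending trees by two cells with $k-1$. Reduce creates no pending tree and never makes a pure cell mixed. After iteration $(\ell,1)$, no mixed cell has an $\ell$-pending tree, so the properties hold at $(\ell+1,m)$. This proves the claim.

At the end of Step 2, all supported pointers in mixed cells are therefore leaves. Hence Step 3 is well defined, and the statistics of its output equal (1). The total excess is at most $K$, so at most $K$ cells are mixed.

**Number of splits.** A cell split in iteration $(\ell,k)$ has excess at least $\max(k-1,1)$. The total excess at the start of the iteration is at most $K$. After Step 1, all supports have size at most $\mu$. The number of splits at level $\ell$ is thus at most
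$$\sum_{k=1}^{\mu}\frac K{\max(k-1,1)}\le K(2+\ln\mu).$$

**Number of leaves.** Give the initial cell the charge $s_0$, and give a cell created at level $\ell$ the charge $s_\ell$. The sequence $(s_\ell)$ is nonincreasing and at least $1$. By property 1, a final cell contributes no more leaves than its charge.

A split at level $\ell$ replaces a charge of at least $s_\ell$ by $2s_\ell$, so it adds at most $s_\ell$. The final charge is at most
$$s_0+K(2+\ln\mu)W\le KW(3+\log_2\mu).\qquad∎$$

## II Proof of Theorem 2

For (a), replace each randomized leaf by its mean value and apply Jensen's inequality. The other two cases need a lemma.

**Lemma B.** *For each $v$ in a finite set, let $w_v$ be a probability vector on a set $A_v$ of size at most $\mu$. For $j\in A_v$, let $f_{v,j}:(0,1)\to\mathbb R^K$ be integrable. Put $r=\lceil\log_2\mu\rceil$. There are step functions $J_v:(0,1)\to A_v$, with at most $(r+2)K$ jumps in total, such that*
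$$\sum_v\int_0^1f_{v,J_v(t)}(t)\,dt=\sum_v\sum_jw_{v,j}\int_0^1f_{v,j}(t)\,dt.$$

*Proof.* Write $u(w)$ for the right side. Let $\mathcal S(n)$ be the set of values of the left side attainable with at most $n$ jumps. It is compact: there are finitely many patterns of labels, and for each pattern the value is continuous in the weakly ordered jump positions. We first show that
$$u'\in\mathcal S(n'),\quad u''\in\mathcal S(n'')\quad\Longrightarrow\quad\tfrac12(u'+u'')\in\mathcal S\big(\tfrac12(n'+n'')+K\big).\tag{2}$$

Let $J'$ and $J''$ attain $u'$ and $u''$. Lay the unit intervals end to end and apply Hobby–Rice to the difference of the two integrands. Use $J'$ on $E$ and $J''$ off $E$, or the reverse. Both splices have value $(u'+u'')/2$. Together they have at most $n'+n''+2K$ jumps, so the one with fewer jumps proves (2).

Let $q=2^r$. If all entries of $w'$ are multiples of $1/q$, then $u(w')$ is an average of $q$ points of $\mathcal S(0)$. Applying (2) in $r$ rounds gives $u(w')\in\mathcal S(rK)$.

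Now let $w$ be arbitrary. For each $v$ we have $\sum_j\lfloor2qw_{v,j}\rfloor\ge2q-\mu\ge q$. We can therefore choose integers $0\le n_{v,j}\le2qw_{v,j}$ with $\sum_jn_{v,j}=q$. Put $w'_{v,j}=n_{v,j}/q$ and $w''=2w-w'$. Both are families of probability vectors, and $u(w)=(u(w')+u(w''))/2$.

Let $\mathcal S=\mathcal S((r+2)K)$ and $\Delta=\sup_w\mathrm{dist}(u(w),\mathcal S)$, which is finite. By (2), the midpoint of $u(w')$ and any point of $\mathcal S$ lies in $\mathcal S$. Taking the point nearest to $u(w'')$ gives $\mathrm{dist}(u(w),\mathcal S)\le\Delta/2$ for every $w$. Hence $\Delta=0$, and $u(w)\in\mathcal S$ by compactness. ∎

We now prove (b) and (c). Let $Z=z(X)$ in case (b), and let $Z$ be the atomless feature in case (c). Leaves of probability zero get arbitrary values throughout.

Let $v$ be a randomized leaf of positive probability, with values $a_{v,j}$. Let $Q_v$ be the quantile function of $Z$ given $X\in v$. Apply Lemma B to
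$$f_{v,j}(t)=\Pr[X\in v]\cdot\mathbb E\big[\boldsymbol\phi(X,a_{v,j})\mid X\in v,\ Z=Q_v(t)\big].$$
The right side of the lemma is the contribution of the randomized leaves to the statistics.

For each jump $t$ of $J_v$, refine $v$ with the tests $Z<Q_v(t)$ and $Z\le Q_v(t)$. This adds at most $2K(3+\log_2\mu)$ leaves in total, which gives the size bound. Each new leaf corresponds to an open interval of values of $Z$ or to a single value.

The preimage of an open interval under $Q_v$ is an interval containing no jump. On it, $J_v$ equals some fixed $j$, and we label the leaf $a_{v,j}$. In case (c), single values have probability zero, so the proof of (c) is complete.

In case (b), consider a leaf $\{Z=\theta\}$ of positive probability. Its preimage is an interval $I$ on which every $f_{v,j}$ is constant. Its contribution is therefore that of a randomized leaf with weights $w'_j=|I\cap\{J_v=j\}|/|I|$. By the intermediate value theorem, some $a$ satisfies
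$$\sigma(a\theta)=\sum_jw'_j\,\sigma(a_{v,j}\theta).$$
Label the leaf $a$. By Jensen's inequality no $\eta$-convex statistic increases, and every $\eta$-affine statistic is unchanged. ∎

## III Proofs of Theorems 3, 4 and 7

**Theorem 3.** Let $\mathcal C=\mathrm{conv}\,\boldsymbol\Phi(\mathcal T)$. By the minimax theorem, the right side of Theorem 3 equals $\inf_{\mathbf u\in\mathcal C}\max_{\lambda\in\Lambda}\langle\lambda,\mathbf u\rangle$. Each $\mathbf u\in\mathcal C$ comes from a finite mixture of width at most $W$. Theorem 2 gives a tree with at most $N(K,W)$ leaves and $\boldsymbol\Phi(\Upsilon)\le\mathbf u$. The claim follows because $\lambda\ge0$. ∎

**Theorem 4.** Run exponential weights on the $K$ statistics. In round $i$, pass the weights $\lambda_i$ to the learner, receive $\Upsilon_i$, and use $\boldsymbol\Phi(\Upsilon_i)$ as the payoff vector. The regret bound gives
$$\max_k\frac1t\sum_i\Phi_k(\Upsilon_i)\le\frac1t\sum_i\langle\lambda_i,\boldsymbol\Phi(\Upsilon_i)\rangle+\varepsilon\le\tau+\varepsilon.$$
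Apply Merge to the uniform mixture. It makes polynomially many calls to Reduce, each of which is repeated Gaussian elimination. In case (a), finish by taking means.

In case (b), split every mixed cell with at least two distinct sample values of $z$ at the median of those distinct values, and call Reduce. Each such round adds at most $K$ leaves. After $\lceil\log_2n\rceil$ rounds, $z$ is constant on each mixed cell. Label these cells as at the end of Section II. ∎

**Theorem 7.** The set $\mathcal C=\mathrm{conv}\,(L,\boldsymbol\rho)(\mathcal T)$ is compact. By the minimax theorem, the dual value equals
$$\inf_{(u_0,\mathbf u)\in\mathcal C}\ \sup_{\lambda\ge0}\ \{u_0+\langle\lambda,M\mathbf u-\mathbf c\rangle\}=\min\{u_0:(u_0,\mathbf u)\in\mathcal C,\ M\mathbf u\le\mathbf c\}.$$
The last set is nonempty and compact. Apply Theorem 2(b), or 2(c), to a mixture that attains the minimum. ∎

## IV Proof of Theorem 5

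**Upper bound.** Fix $\lambda\in\Delta_K$ and work under $\sum_k\lambda_kD_k$. We use the square-root potential of Kearns and Mansour,
$$\Psi=\sum_{\text{leaves }v}\sqrt{\Pr[v,Y'=1]\,\Pr[v,Y'=-1]}.$$
Initially $\Psi\le1/2$. For $d$ rounds, split every leaf that has a nonzero term, using the test from Assumption 1. If the two conditional probabilities are $a$ and $a'$, Cauchy–Schwarz shows that the term is multiplied by
$$\sqrt{aa'}+\sqrt{(1-a')(1-a)}\le\sqrt{(1+a-a')(1+a'-a)}\le\sqrt{1-\gamma^2}.$$
Predicting the more likely value $\hat y$ of $Y'$ in each leaf thus has error at most $\Psi\le\frac12e^{-\gamma^2d/2}$.

Label each leaf $A\hat y$, where $A=\ln(4/\varepsilon)/b$. The loss is at most $e^{-Ab}=\varepsilon/4$ when $\hat y=Y'$, and at most $\varepsilon/4+AB$ otherwise. With $d=\lceil2\gamma^{-2}\ln(2AB/\varepsilon)\rceil$, we get $\sum_k\lambda_kL_k\le\varepsilon/2$.

This holds for every $\lambda$. Theorem 3, in case (a), gives a tree with $\max_kL_k\le\varepsilon$ and at most $N(K,2^{d+1})$ leaves. Finally, $2^{d+1}\le4(2AB/\varepsilon)^{2\ln2/\gamma^2}$.

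**Lower bound.** Let $n=\lfloor\log_2K\rfloor$. Take the points $x\in\{-1,1\}^n$ with $|\sum_ix_i|\ge\gamma n$, labeled by the sign of the sum. Make each point a group, and repeat groups to reach $K$. The tests are the coordinates.

Under any distribution on these points, some coordinate has $\mathbb E[YX_i]\ge\gamma$. For a distribution with balanced labels, $\mathbb E[YX_i]$ is the difference of probabilities in Assumption 1. So the assumption holds.

A tree with all risks below $\ln2$ has the correct sign at every point. Remove repeated tests along its paths, and let $r=\lfloor(1-\gamma)n/2\rfloor$. A path with at most $r$ answers of each sign is consistent with both labels, so it cannot end. The tree therefore has at least
$$\binom{2r}r\ge\frac{4^r}{2r+1}\ge\frac{K^{1-\gamma}}{8(1+\log_2K)}$$
leaves. ∎

## V Proof of Theorem 6

Throughout, $z\equiv1$. A leaf value $a$ has pointwise gain $Ya/2-\ln\cosh(a/2)\ge Ya/2-a^2/8$. In particular, $a=0$ has gain $0$.

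Let $e_k(v)=\mathbb E_{D_k}[Y\mid v]$. No label at $v$, randomized or not, has conditional loss below the entropy of $Y$ given $v$. The conditional gain is thus at most $\frac{1+e}2\ln(1+e)+\frac{1-e}2\ln(1-e)\le e^2$, where $e=e_k(v)$. Hence
$$G_k\le\sum_vD_k(v)\,e_k(v)^2.\tag{3}$$

### V.1 Two groups

Fix $n\ge1$ and $0<\theta<1$, and let $p=\theta^2$. Let $U_1,U_2$ be independent. Each equals $0$ with probability $p$ and is otherwise uniform on $[n]$. The tests are $[U_j=i]$ for $j\in\{1,2\}$ and $i\in[n]$. Both groups have this feature distribution. In group $j$, the label is $1$ if $U_j=0$ and is a fair coin otherwise.

List $j$ runs all $n$ tests on $U_j$. It outputs $0$ at the first success, and $1$ if all tests fail. It has $n+1$ leaves. Its gain is at least $3p/8$ on group $j$ and at least $-p/8$ on the other group. The uniform mixture of the two lists has gain at least $p/8$ on both.

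The *spine* of a tree is the path on which all tests fail. A *branch* is a subtree entered by a successful test on the spine. A branch is *large* if it has at least $\theta n/2$ leaves.

**Lemma C.** *A tree with $t$ large branches has $\min(G_1,G_2)\le p\,(4\theta+t/n)$.*

*Proof.* Let $v^*$ be the first spine node at which some variable has at most $\theta n$ values in $[n]$ not yet tested. If there is none, let $v^*$ be the spine's leaf. Each step tests only one variable. By symmetry, we may therefore assume that $U_2$ has more than $\theta n$ untested values at $v^*$.

Here $e_2(v)=\Pr[U_2=0\mid v]$, so (3) reads
$$G_2\le p\,\mathbb E[e_2\mid U_2=0].\tag{4}$$
Condition on $U_2=0$. If the input ends at a leaf with at least $\theta n/2$ untested values of $U_2$, independence gives
$$e_2\le\frac p{p+(1-p)\theta/2}\le2\theta.$$

A branch that is not large has depth less than $\theta n/2$. So the input ends at such a leaf unless one of two events occurs.

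- It enters a large branch. Each branch requires one particular nonzero value of $U_1$, so this has probability at most $t/n$.
- It reaches $v^*$, and $U_1$ has at most $\theta n$ untested values there. This has probability at most $p+\theta\le2\theta$.

Since $e_2\le1$, the lemma follows from (4). ∎

### V.2 Parts (i) and (ii)

**Lemma D.** *Fix $r\ge1$. Consider a base instance with $k_0$ groups, binary features and coordinate tests. Suppose that a mixture has gain at least $g_0$ on all groups. Suppose also that gain $g_0/(2r)$ on all groups requires at least $\max(n_0,2)$ leaves. Then there is an instance with $k_0r2^{r-1}$ groups in which a mixture has gain at least $g_0/r$ on all groups, while half that gain requires $2^{r-1}n_0$ leaves. The depth and size of the mixture's trees each increase by two.*

*Proof.* An input has $r$ blocks. Each block has two flag bits followed by a copy of the base features. For $c\in\{0,1\}^r$, let $x^c$ be the input whose $i$-th block is constantly $c_i$.

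Create $k_0$ groups for each edge of the cube $\{0,1\}^r$. For the edge through $c$ in direction $i$, block $i$ has flags $(0,1)$. Its features and the label follow one of the base groups. The other blocks agree with $x^c$.

The new mixture picks a block uniformly. It runs the base mixture there if the flags are $(0,1)$, and outputs $0$ otherwise. Its gain is at least $g_0/r$.

Now take a tree with gain at least $g_0/(2r)$ on every group. The path of $x^c$ must test every block. Indeed, if it missed block $i$, all inputs of the edge through $c$ in direction $i$ would reach one leaf. A single leaf would then solve the base instance.

Let $v(c)$ be the first node on this path at which, counting its own test, all blocks have been tested. Its ancestors determine $r-1$ coordinates of $c$, so there are at least $2^{r-1}$ distinct nodes $v(c)$. By definition, none is an ancestor of another.

Suppose that $v(c)$ tests block $i$. Every input of the edge through $c$ in direction $i$ reaches $v(c)$. Fixing the flags and the other blocks turns its subtree into a base tree with the same gains. That subtree thus has at least $n_0$ leaves. ∎

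Let $r$ be maximal with $r2^r\le K$. Then $r\le\log_2K$ and $2^r=\Omega(K/\log K)$. In both applications $k_0\le2$, and we repeat groups to reach exactly $K$.

For (i), take one group with uniform features on $\{0,1\}^{d-2}$, labeled by parity. The complete tree with leaves $\pm1$ has gain at least $g_0=3/8$. Only leaves that fix every bit contribute to (3). So a single leaf has no positive gain, and any tree has gain at most $|\Upsilon|\,2^{-(d-2)}$. Lemma D applies with $n_0=3\cdot2^{d-2}/(16r)$.

For (ii), take the instance of Section V.1, encoded by its $2n$ test outcomes. Set $n=s-3$, $\theta=1/(128r)$ and $g_0=p/8$. By Lemma C, gain $p/(16r)$ on both groups forces $t\ge n/(32r)>0$. Lemma D applies with
$$n_0=\frac n{32r}\cdot\frac{\theta n}2=\frac{n^2}{2^{13}r^2}.$$

In each case $g=g_0/r$ and $2^{r-1}n_0$ have the claimed orders. ∎

### V.3 Part (iii)

Let $\theta=1/256$ and $q=\lfloor K/4\rfloor$. Let $n$ be the largest multiple of $q$ that is at most $s-1$, so that $n\ge3s/4$. Divide $[n]$ into equal parts $I_1,\dots,I_q$.

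An input consists of a *community* in $[q]\times\{1,2\}$ and a pair $(U_1,U_2)$. Each community carries the two groups of Section V.1. This gives $4q$ groups, which we repeat to reach $K$.

For $j,o\in\{1,2\}$ and $i\in I_c$, the test $h_{j,i,o}$ succeeds if $U_j=i$ or if the community is $(c,o)$. We say that this test *names* $(c,o)$. List $(j,o)$ runs $h_{j,1,o},\dots,h_{j,n,o}$. It outputs $1$ if all fail and $0$ otherwise.

On community $(c,o)$, the two lists with index $o$ output $0$. The other two act as in Section V.1. The uniform mixture of the four lists therefore has gain at least $g=p/16$ on every group.

Take a tree with gain at least $p/32$ on every group. We claim that its spine names at least $\theta q$ communities. Otherwise some community is unnamed, and fewer than $\theta n$ values $i$ occur on the spine. In that community, given $U_2=0$, the input reaches the spine's leaf with probability at least $1-\theta$. At that leaf $e_2\le p/(1-\theta)\le2p$. By (4), $G_2\le p(\theta+2p)<p/32$, a contradiction.

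Consider the first $\lceil\theta q\rceil$ communities named on the spine. For each, take the branch at the first spine test that names it. These branches are disjoint. Fix one such community and its branch $\mathcal B$.

Restrict the tree to this community, replacing each test that names it by its successful child. The result is a tree for the instance of Section V.1. Remove repeated tests from its spine. By Lemma C, it has at least $(1/32-4\theta)n=n/64$ large branches.

Fewer than $\theta q$ communities are named before $\mathcal B$, so the spine before $\mathcal B$ involves fewer than $\theta n$ values $i$. It accounts for at most $2\theta n=n/128$ branches. At least $n/128$ large branches therefore lie inside $\mathcal B$, which has at least
$$\frac n{128}\cdot\frac{\theta n}2=2^{-16}n^2$$
leaves. Summing over the $\lceil\theta q\rceil$ disjoint branches gives at least $2^{-24}qn^2=\Omega(Ks^2)$ leaves. ∎
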